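\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Distinguishing fractional queues from classical ones:\\ sharp bounds and optimal inspection schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close to one the order $\alpha$ of a fractional M/M/1 queue can be before the queue becomes indistinguishable from the classical one. The interval estimator of Cahoy, Polito and Phoha resolves $1-\alpha$ to order $n^{-1/2}$ from $n$ sojourn times. We show that the exact order at $\alpha=1$ is $(\log n)/n$. Our main results concern a stable queue whose length is inspected only $n$ times in $[0,n^{1+b}]$, $b>0$. The smallest detectable value of $1-\alpha$ has order $(\log n)/n$ for periodic inspections, $1/n$ for the best schedule fixed in advance, and $1/(n\log n)$ for the best sequential schedule. For known arrival and service rates we find the exact limit of the optimal power in each case, and give schedules and tests which attain it. The three orders are also attained without knowledge of the rates.
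\end{abstract}

\section{Introduction}

The fractional M/M/1 queue of Cahoy, Polito and Phoha \cite{cpp} adds one parameter, $\alpha\in(0,1]$, to the classical queue, and is Markovian only when $\alpha=1$. The first question about a data set is therefore whether this parameter is needed. In \cite{cpp} the order is estimated from the logarithmic moments of $n$ sojourn times, following \cite{cuw}. The asymptotic variance at $\alpha=1$ is $11/(40n)$, and both confidence intervals obtained there from real data contain $1$.

Our purpose is to find out how far any procedure can improve on this, with or without access to the sojourn times. Let $\lambda$ and $\mu$ be the arrival and service rates, assumed known. We prove that if $(1-\alpha)/r_n\to h\in[0,\infty)$, then the best asymptotic power of a level $\eta$ test of $\alpha=1$ is $1-(1-\eta)e^{-\kappa}$, where $r_n$ and $\kappa$ are as follows.
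\begin{center}
\begin{tabular}{l||c|c}
Data & $r_n$ & $\kappa$\\ \hline\hline
$n$ consecutive sojourn times & $(\log n)/n$ & $h$\\
$n$ inspections, best periodic schedule & $(\log n)/n$ & $h\sum_k\pi_k\log(1/\pi_k)$\\
$n$ inspections, best fixed schedule & $1/n$ & $hb\max_k\rho^k\log(1/\pi_k)$\\
$n$ inspections, best sequential schedule & $1/(n\log n)$ & $hb\big/\big(1+\sum_k\pi_k/(1-\pi_k)\big)$
\end{tabular}
\end{center}
In the last three rows $\rho=\lambda/\mu<1$, $\pi_k=(1-\rho)\rho^k$, and the inspections lie in $[0,n^{1+b}]$ with $b>0$ fixed. It is this longer horizon that allows $n$ inspections to do better than $n$ sojourn times. The steady state $\pi$ does not depend on $\alpha$ \cite{cpp}, and yet it determines all three constants.

The model has since been studied and extended in \cite{alp,bgs,ac}, and its estimators were adapted to catastrophes in \cite{sr}. The closest statistical work treats independent Mittag--Leffler samples. Hees, Nayak and Straka \cite{hns} test exponentiality by a likelihood ratio, and note that the two laws may be indistinguishable in practice for $\alpha$ near $1$. In simulations, Mendel and Fried \cite{mf} find that at $\alpha=1$ the efficiency of the log-moment estimator relative to maximum likelihood drops below $5\%$. Our first row is an instance of the irregular boundary behavior known for sparse and heavy-tailed mixtures \cite{ing,bmx}, and we borrow the truncation of likelihood ratios from that theory. Logarithmic gains from adaptive sampling are known in sparse signal detection \cite{hcn,ct}. We know of no earlier bound of this kind for an inspected fractional queue, whose readings are neither independent nor Markovian. Our main tool is the random cutout construction of stable regenerative sets \cite{man,ffs}.

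Section \ref{s2} treats sojourn times, a simpler case which includes the fractional linear birth-death process. Section \ref{s3} represents the fractional queue as a classical queue interrupted by random outages. Section \ref{s4} proves the lower bounds for all schedules, and Section \ref{s5} shows that they are attained. We end with numerical values and a consequence for estimation.

\section{Results for the sojourn times of fractional birth-death processes}\label{s2}

Let $N(t)$ be a classical M/M/1 queue or linear birth-death process with a fixed initial state $i$. Let $E^\alpha(t)$ be an independent inverse $\alpha$-stable subordinator, with $E^1(t)=t$. The subordination relation of \cite{cpp} concerns one-dimensional laws. As in \cite{alp,ac}, we take $N^\alpha(t)=N(E^\alpha(t))$ as the definition of the process. Its jump chain does not depend on $\alpha$. Given the jump chain, the sojourn times are independent and
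\begin{equation}\label{ml}
\Pp_\alpha\{S_j>t\}=E_{\alpha,1}(-\theta_jt^\alpha),
\end{equation}
where $E_{\alpha,1}$ is the Mittag--Leffler function and $\theta_j$ is the total rate of the $j$th state visited \cite{mnv,cpp}.

Throughout, $n\to\infty$, $\alpha=\alpha_n<1$ and $\varepsilon=1-\alpha=O((\log n)/n)$. The letter $C$ denotes constants independent of $n$, and $o_P$ refers to the classical law $\Pp_1$. We put
\[
B=ne^{-\sqrt{\log n}},
\]
so that $\log B\sim\log n$, while $B/n$ tends to zero faster than any power of $1/\log n$.

A test $\phi$ is a function of the data giving the probability of rejecting $\alpha=1$. Our lower bounds have the form
\begin{equation}\label{L}
\E_\alpha(1-\phi)\ge e^{-\kappa}\,\E_1(1-\phi)-o(1)\qquad\text{for every sequence of tests.}
\end{equation}
This holds whenever the likelihood ratio is at least $e^{-\kappa}-o_P(1)$. We say that tests \emph{attain} \eqref{L} if $\E_1\phi\to0$ and $\E_\alpha\phi\to1-e^{-\kappa}$. In that case $\eta+(1-\eta)\phi$ has the optimal asymptotic power $1-(1-\eta)e^{-\kappa}$ at level $\eta$.

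\begin{theorem}\label{t2}
Let $S_1,\dots,S_n$ be independent with laws \eqref{ml} and known $\theta_j\in[n^{-C},n^C]$. Suppose that $n\varepsilon/\log n\to h\in[0,\infty)$. Then \eqref{L} holds with $\kappa=h$. The count
\[
K_n=\#\{j\le n:\theta_jS_j>\log(n\log n)\}
\]
converges in law to $0$ under $\Pp_1$, and to a Poisson variable of mean $h$ under $\Pp_\alpha$. Hence rejecting when $K_n\ge1$ attains \eqref{L}.
\end{theorem}

\begin{proof}
Put $Y_j=\theta_jS_j$, $\beta=n^{-1}\log^2n$ and $\sigma_j=\theta_j^{\varepsilon/\alpha}=1+O(\beta)$. The spectral representation of the Mittag--Leffler function \cite{mai} reads
\[
\Pp_\alpha\{Y_j>y\}=\int_0^\infty e^{-r\sigma_jy}\Psi(r)\dd r,\qquad
\Psi(r)=\frac{\sin\pi\varepsilon}{\pi}\,\frac{r^{-\varepsilon}}{(1-r^\alpha)^2+2r^\alpha(1-\cos\pi\varepsilon)},
\]
where $\Psi$ is a probability density. Using $\Psi(r)\le\varepsilon r^{-\varepsilon}(1-r^\alpha)^{-2}$ for $|r-1|>\varepsilon$, we get $\int\min(1,|r-1|)\Psi(r)\dd r=O(\varepsilon\log(1/\varepsilon))=O(\beta)$.

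Let $y\sim\log n$ and $z=\sigma_jy$. By the substitution $v=rz$ and dominated convergence, the range $r<1/2$ contributes $(1+o(1))\varepsilon/\log n$ to the tail. For $r\ge1/2$ we have $|e^{-rz}-e^{-z}|\le ze^{-z/2}\min(1,|r-1|)$, so this range contributes $e^{-y}+O(\beta n^{-1/3})$. Thus, uniformly in $j$,
\begin{equation}\label{tail}
\Pp_\alpha\{Y_j>y\}=e^{-y}+(h+o(1))/n,\qquad y\sim\log n.
\end{equation}
Since $\Pp_1\{Y_j>y\}=e^{-y}$, the statements on $K_n$ follow.

The density $f_j$ of $Y_j$ has Laplace transform $(1+(s/\sigma_j)^\alpha)^{-1}$. For imaginary $s$ we have $\Re s^\alpha\ge0$. Hence the derivatives of this transform in $\alpha\in[3/4,1]$ and $\sigma_j\in[1/2,2]$ are at most $C|s|^\alpha(1+|\log|s||)/(1+|s|^{2\alpha})$ in modulus, which is bounded in $L^2$. Plancherel's theorem gives
\begin{equation}\label{l2}
\int_0^\infty(f_j(y)-e^{-y})^2\dd y\le C\beta^2.
\end{equation}
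The likelihood ratio is $\prod_jR_j(Y_j)$ with $R_j(y)=e^yf_j(y)$. Let $Z_j=(R_j(Y_j)-1)1\{Y_j\le\log B\}$. By \eqref{tail} and \eqref{l2}, $\E_1Z_j=-(h+o(1))/n$ and $\E_1Z_j^2\le CB\beta^2=o(1/n)$. Therefore $\prod_j(1+Z_j)=e^{-h}+o_P(1)$.

It remains to bound the factors with $Y_j>\log B$. The function $R_j$ is a mixture of exponentials, so it is convex. By \eqref{l2} it is within $C\beta$ of $1$ at a point of $[1,2]$ and at a point of $[3,4]$. Thus $R_j(y)\ge1-C\beta y$ for $y\ge4$. The product of the remaining factors is then at least $1-C\beta\sum_jY_j1\{Y_j>\log B\}$, and the subtracted term has mean $C\beta n(1+\log B)/B\to0$.
\end{proof}

\begin{remark}
By conditioning on the jump chain, Theorem \ref{t2} applies to the queue for all $\lambda,\mu>0$, and to the linear birth-death process given that it makes $n$ jumps. In the estimation model of \cite{cpp}, $\theta_j=\theta k_j$ with $k_j$ known and $\theta$ unknown. We may then replace $\theta$ in $K_n$ by $(\log2)/\operatorname{median}(k_jS_j)$. By \eqref{l2} its relative error is of order $n^{-1/2}$ under both laws, and by \eqref{tail} moving the threshold by at most one changes $K_n$ with probability $o(1)$.
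\end{remark}

\section{Subordination by random outages for the fractional M/M/1 queue}\label{s3}

From now on $N$ is the M/M/1 queue with fixed rates $0<\lambda<\mu$, $\theta=\lambda+\mu$, and $T=n^{1+b}$ with $b>0$ fixed. A \emph{schedule} consists of times $0=t_0\le t_1\le\dots\le t_n\le T$. The data are the readings $X_j=N^\alpha(t_j)$, and $\F_j=\sigma(X_0,\dots,X_j)$. The schedule is \emph{sequential} if each $t_j$ is a function of $X_0,\dots,X_{j-1}$. It is \emph{fixed} if the times are deterministic, and \emph{periodic} if they are also equally spaced. We write $G_j=[t_{j-1},t_j]$, and $|\cdot|$ for Lebesgue measure.

We recall some facts on the classical transition probabilities $p_{kk'}(t)$. The queue is a discrete chain run at the points of a Poisson process of rate $\theta$. Comparing Poisson laws, and writing $\|\cdot\|$ for total variation distance, we get
\begin{equation}\label{unif}
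p_{kk}(t)\ge e^{-\theta t},\qquad\|p_{k\cdot}(s)-p_{k\cdot}(t)\|\le\theta|s-t|,\qquad
1-\sum_{k'}\sqrt{p_{kk'}(s)p_{kk'}(t)}\le\frac\theta2(\sqrt s-\sqrt t)^2.
\end{equation}
The queue is reversible with spectral gap $g=(\sqrt\mu-\sqrt\lambda)^2$ \cite{km}, so that
\begin{equation}\label{rev}
p_{kk}(t)\ge\pi_k,\qquad p_{kk'}(t)\le\pi_{k'}/\pi_k,\qquad\|p_{k\cdot}(t)-\pi\|\le\pi_k^{-1/2}e^{-gt}.
\end{equation}
Call $k$ \emph{moderate} if $\pi_k\ge n^{-6}$, and put $\ell=6g^{-1}\log n$. Then
\begin{equation}\label{mix}
\|p_{k\cdot}(t)-\pi\|\le n^{-3}\quad(k\text{ moderate},\ t\ge\ell),\qquad
\Pp\{X_j\text{ is not moderate}\}\le C(j+1)n^{-3}.
\end{equation}
The second bound holds for every sequence started at $i$ whose steps use kernels $p(t)$ with predictable durations $t$. Indeed, the generator maps $v(k)=\pi_k^{-1/2}$ to a function at most $C-gv$, so each step increases the mean of $v$ by at most a constant.

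Let $\omega$ be a Poisson process, independent of $N$, of open intervals $J=(u,u+x)$, $u,x>0$, with intensity
\[
\mathrm d\nu=\varepsilon x^{-2}\dd u\dd x.
\]
We call its points \emph{outages}. Let $U_\delta$ be the set of times lying in no outage of length at least $\delta$, and put
\[
c_\delta=(e/\delta)^\varepsilon/\Gamma(\alpha),\qquad A_\delta(t)=c_\delta|U_\delta\cap[0,t]|.
\]
The set left uncovered by $\omega$ is the $\alpha$-stable regenerative set \cite{man,ffs}, and $A_\delta$ is essentially its covering martingale \cite{kah}. The next lemma is thus known in substance. We prove it because we need the error bound.

\begin{lemma}\label{clock}
As $\delta\to0$, $A_\delta(t)$ converges in $L^2$ to a version of $E^\alpha(t)$ which is constant on every outage, and $\E(E^\alpha(t)-A_\delta(t))^2\le6(t\delta)^\alpha$.
\end{lemma}

\begin{proof}
Let $0=s_0<s_1<\dots<s_k$. An interval starting in $[s_{j-1},s_j)$ covers one of these points exactly when it covers $s_j$. Hence
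\[
c_\delta^k\,\Pp\{s_1,\dots,s_k\in U_\delta\}=\prod_{j=1}^k\psi_\delta(s_j-s_{j-1}),\qquad
\psi_\delta(s)=c_\delta\exp\Big(-\varepsilon\int_\delta^\infty\frac{\min(x,s)}{x^2}\dd x\Big).
\]
We have $\psi_\delta(s)\le\psi(s):=s^{\alpha-1}/\Gamma(\alpha)$, with equality for $s\ge\delta$. The $k$th moment measure of $\mathrm dE^\alpha$ has the symmetric density equal to $\prod_j\psi(s_j-s_{j-1})$ on ordered points \cite{lag}. So the joint moments of $A_\delta$ converge to those of $E^\alpha$. They determine the law, as $E^\alpha(t)$ has exponential moments.

For $r<\delta$ let $D(s)=c_r1_{U_r}(s)-c_\delta1_{U_\delta}(s)$. Suppose $s'\ge s+\delta$. The outages with length in $[r,\delta)$ covering $s'$ do not cover $s$, and are absent with probability $c_\delta/c_r$. Thus $\E D(s)D(s')=0$. For $s<s'<s+\delta$ we have $\E D(s)D(s')\le2\psi(s)\psi(s'-s)$. Integration gives
\[
\E(A_r(t)-A_\delta(t))^2\le4(t\delta)^\alpha/\Gamma(1+\alpha)^2\le6(t\delta)^\alpha.
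\]
Take a subsequence converging almost surely at rational times and extend the limit by continuity. It is constant on each outage, since $A_\delta$ is so for small $\delta$.
\end{proof}

Now fix $\delta=T^{-10}$. Then $c_\delta=1+O(\varepsilon\log n)$, and for $t\le T$
\begin{equation}\label{cover}
\nu\{J\ni t:|J|\ge\delta\}\le\varepsilon\log(eT/\delta)\le C\varepsilon\log n,\qquad
\nu\{J\ni t:1\le|J|\le z\}\le\varepsilon\log z.
\end{equation}
Chebyshev's inequality on a grid of mesh at most $n^{-2}$, with monotonicity between grid points, shows that
\begin{equation}\label{omega}
\Omega_n=\Big\{\sup_{t\le T}|E^\alpha(t)-A_\delta(t)|\le3n^{-2}\Big\}\quad\text{satisfies}\quad\Pp(\Omega_n^c)\le CT^{7-9\alpha}\to0.
\end{equation}

We next discard the outages which cannot be noticed. Let $\gamma$ be a fixed negative power of $\log n$ such that
\begin{equation}\label{gamma}
n\varepsilon\gamma\log n\to0.
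\end{equation}
Let $\R_j$ be the family of intervals of length at least $\delta$ which either contain an endpoint of $G_j$, or lie in $G_j$ and have length at least $\gamma|G_j|$. It is $\F_{j-1}$-measurable, and
\[
\nu(\R_j)\le w:=\varepsilon\big(2\log(eT/\delta)+1/\gamma\big)\le n^{-1}\log^Cn.
\]
Put $\R=\bigcup_j\R_j$. In the \emph{reduced model} $\tilde\Pp$, given $\omega$ and $\F_{j-1}$, the reading $X_j$ has law $p_{X_{j-1}\cdot}(\tilde\tau_j)$. Here $\tilde\tau_j=|W_j|$, and $W_j$ is the part of $G_j$ not covered by the outages in $\R_j$.

\begin{lemma}\label{reduce}
For every sequence of sequential schedules, the total variation distance between the laws of the readings under $\Pp_\alpha$ and $\tilde\Pp$ tends to zero.
\end{lemma}

\begin{proof}
Given $\omega$, the true model uses the durations $E^\alpha(t_j)-E^\alpha(t_{j-1})$. By \eqref{unif} and \eqref{omega}, replacing them by $\tau_j=c_\delta|G_j\cap U_\delta|$ costs at most $\Pp(\Omega_n^c)+6\theta/n$. We now work under $\tilde\Pp$, and set
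\[
\xi_j=\sqrt{\frac{p_{X_{j-1}X_j}(\tau_j)}{p_{X_{j-1}X_j}(\tilde\tau_j)}}-1,\qquad
\mathcal H_j=1-\sum_k\sqrt{p_{X_{j-1}k}(\tau_j)p_{X_{j-1}k}(\tilde\tau_j)}.
\]
Given $\omega$ and $\F_{j-1}$, $\xi_j$ has mean $-\mathcal H_j$ and second moment at most $2\mathcal H_j$. It suffices to prove $\tilde\E\sum\mathcal H_j\to0$. Indeed, $\sum\xi_j$ and $\sum\xi_j^2$ then vanish in probability, so the likelihood ratio $\prod(1+\xi_j)^2$ tends to one.

If $\tilde\tau_j=0$ then $\mathcal H_j=0$. If $\tilde\tau_j>0$ and $X_{j-1}$ is moderate, then
\begin{equation}\label{hell}
\mathcal H_j\le C\ell\min\{1,(\tau_j/\tilde\tau_j-1)^2\}+2n^{-3}.
\end{equation}
This follows from \eqref{unif} when $\tilde\tau_j\le2\ell$, and from \eqref{mix} when both durations are at least $\ell$. Otherwise $\tau_j/\tilde\tau_j<1/2$ and it is trivial.

Let $\Sigma_j$ be the sum of $|J\cap W_j|$ over the outages $J\subset G_j$ with $\delta\le|J|<\gamma|G_j|$. Then $|\tau_j/\tilde\tau_j-1|\le|c_\delta-1|+2\Sigma_j/\tilde\tau_j$. Conditioning on $\F_{j-1}$ reweights the law of $\omega$ by a function of the outages starting before $t_{j-1}$. The later outages therefore still form an independent Poisson process of intensity $\nu$. Since $\int|(u,u+x)\cap W_j|\dd u\le x\tilde\tau_j$, we obtain
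\[
\tilde\E[\Sigma_j\mid\F_{j-1},W_j]\le C\varepsilon\tilde\tau_j\log n,\qquad
\operatorname{Var}[\Sigma_j\mid\F_{j-1},W_j]\le\varepsilon\gamma\tilde\tau_j|G_j|.
\]
When $\tilde\tau_j=|G_j|$, the minimum in \eqref{hell} thus has conditional mean at most $C(\varepsilon\gamma+\varepsilon^2\log^2n)$. When $0<\tilde\tau_j<|G_j|$, the inequality $\min(1,z^2)\le|z|$ gives the bound $C\varepsilon\log n$. The second case requires an outage in $\R$ with an endpoint interior to $G_j$. Counted by the gap in which they start, the outages in $\R$ have mean number at most $nw$. Hence
\[
\tilde\E\sum_j\mathcal H_j\le C\ell\,(n\varepsilon\gamma+n\varepsilon^2\log^2n+nw\varepsilon\log n)+C/n\to0.\qedhere
\]
\end{proof}

For $J=(u,u+x)\in\R$, define $a=a(J)$ by $t_{a-1}\le u<t_a$, and let $m=m(J)$ be the number of inspections in $J$. Then $J\in\R_j$ exactly for $a\le j\le\min(a+m,n)$, and $J$ meets no other gap. The likelihood ratio of the single outage $J$ is
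\[
M_J=\prod_{j=a}^{\min(a+m,n)}\frac{p_{X_{j-1}X_j}(|G_j\setminus J|)}{p_{X_{j-1}X_j}(|G_j|)}.
\]
Under $\Pp_1$ each factor has conditional mean one. Moreover $M_J=0$ unless all readings in $J$ agree. For $s\le t$ we have $p_{kk'}(t)\ge p_{kk'}(s)\max\{p_{kk}(t-s),p_{k'k'}(t-s)\}$. With \eqref{unif} and \eqref{rev} this gives
\begin{equation}\label{Mbound}
M_J\le e^{\theta|J|},\qquad M_J\le\Lambda_J(X_a),\qquad
\Lambda_J(k):=\pi_k^{-2}\prod_{j=a+1}^{a+m-1}p_{kk}(|G_j|)^{-1}.
\end{equation}
Note that $\Lambda_J(k)\le\pi_k^{-m-1}$ if $m\ge1$.

\begin{lemma}\label{lr}
Let $0\le\bar M_J\le M_J$, $J\in\R$, be bounded measurable functions of $J$ and the readings. Put $w_j=\int_{\R_j}\bar M_J\dd\nu$. Then \eqref{L} holds provided that
\[
\sum_jw_j^2=o_P(1)\qquad\text{and}\qquad\int_\R(\bar M_J-1)\dd\nu\ge-\kappa-o_P(1).
\]
\end{lemma}

\begin{proof}
Fix the readings, which fixes the times. The likelihood ratio of $\tilde\Pp$ to $\Pp_1$ is the mean over $\omega$ of $\prod_jp_{X_{j-1}X_j}(\tilde\tau_j)/p_{X_{j-1}X_j}(|G_j|)$. If no $\R_j$ contains two outages, this product equals $\prod_{J\in\omega\cap\R}M_J$. Weighting the Poisson law on $\R$ by $\prod\bar M_J$ gives $\exp\int_\R(\bar M_J-1)\dd\nu$ times the Poisson law of intensity $\bar M_J\dd\nu$. Under the latter, $\R_j$ contains two points with probability at most $w_j^2$. So the likelihood ratio is at least
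\[
\Big(1-\sum_jw_j^2\Big)\exp\int_\R(\bar M_J-1)\dd\nu,
\]
and Lemma \ref{reduce} completes the proof.
\end{proof}

\section{Lower bounds for the inspected fractional M/M/1 queue}\label{s4}

With the convention $p_{kk}(\infty)=\pi_k$, define
\[
H(\Delta)=\sum_{k\ge0}\pi_k\log\frac1{p_{kk}(\Delta)},\qquad
c_F=\max_{K\ge0}\rho^K\log\frac1{\pi_K},\qquad
c_S=\Big(1+\sum_{k\ge0}\frac{\pi_k}{1-\pi_k}\Big)^{-1}.
\]
By \eqref{rev}, $H$ is continuous on $(0,\infty]$ and is at most the entropy $H(\infty)$. The other two constants enter through the inequalities
\begin{equation}\label{const}
\pi\{k:\log(1/\pi_k)>z\}\le\frac{c_F}z,\qquad
\pi(D)\le c_S\Big(1+\sum_{k\in D}\frac{\pi_k}{1-\pi_k}\Big),
\end{equation}
valid for all $z>0$ and all sets of states $D$. The first holds because the set in it has the form $\{k\ge K\}$, of mass $\rho^K$. The second holds because the numbers $\pi_k-c_S\pi_k/(1-\pi_k)$ are nonnegative and sum to $c_S$.

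\begin{theorem}\label{tfix}
Let $\lambda<\mu$, $T=n^{1+b}$ and $h\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $n\varepsilon/\log n\to h$, then \eqref{L} holds with $\kappa=hH(\infty)$ for every sequence of periodic schedules. It holds with $\kappa=hH(\Delta)$ if their mesh tends to $\Delta\in(0,\infty]$.
\item[(ii)] If $n\varepsilon\to h$, then \eqref{L} holds with $\kappa=hbc_F$ for every sequence of fixed schedules.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma=\log^{-3}n$, which satisfies \eqref{gamma}, and work under $\Pp_1$. Let $D_J=\{k:\Lambda_J(k)>B\}$ if $|J|\ge1$, and $D_J=\emptyset$ otherwise. Let $\R'=\{J\in\R:m(J)\le\log^3n\}$. By \eqref{cover}, $\int_\R m\dd\nu\le Cn\varepsilon\log n$, so $\nu(\R\setminus\R')\to0$. Define
\[
\bar M_J=M_J1\{X_a\notin D_J\}\quad\text{on }\R',\qquad\bar M_J=0\quad\text{elsewhere}.
\]
By \eqref{Mbound}, $\bar M_J\le B$, and so $\E_1\bar M_J^2\le B$. Thus $\E_1\sum w_j^2\le nw^2B\to0$. We claim that
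\begin{equation}\label{lln}
\int_\R(\bar M_J-1)\dd\nu=-I_n+o_P(1),\qquad I_n=\int_\R\pi(D_J)\dd\nu.
\end{equation}

For $J\in\R'$ put
\[
e_J=\E_1[\bar M_J\mid\F_{a-1}]=1-\sum_{k\in D_J}p_{X_{a-1}k}(|G_a\setminus J|).
\]
The variables $\bar M_J-e_J$ and $\bar M_{J'}-e_{J'}$ are orthogonal if $a(J')>a(J)+m(J)$. Therefore
\[
\E_1\Big(\int_{\R'}(\bar M_J-e_J)\dd\nu\Big)^2\le2nw\cdot(1+\log^3n)w\cdot B\to0.
\]
It remains to integrate $\chi_J=1-e_J-\pi(D_J)$, which vanishes for $|J|<1$. If $m(J)=0$, then $\pi(D_J)\le CB^{-1/2}$, and \eqref{rev} gives $\E_1|\chi_J|\le CB^{-1/2}$. These intervals are negligible. If $m(J)\ge1$, then
\[
\chi_J=\Pp_1\{N(u)\in D_J\mid\F_{a-1}\}-\pi(D_J).
\]
For two such intervals starting at $u$ and $u'\ge u+\ell$, conditioning on $\F_{a(J)-1}$ and using \eqref{mix} gives $|\E_1\chi_J\chi_{J'}|\le Cn^{-2}$. The pairs with lengths at least one and $|u-u'|<\ell$ have $\nu\otimes\nu$-mass at most $2\ell\varepsilon nw\to0$. So the integral of $\chi_J$ over these intervals tends to zero in $L^2$, which proves \eqref{lln}.

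We now bound $I_n$. The states $k>\sqrt{\log n}$ contribute at most $nw\rho^{\sqrt{\log n}}\to0$. For the other states, $k\in D_J$ implies
\begin{equation}\label{thr}
\sum_{j=a+1}^{a+m-1}\log\frac1{p_{kk}(|G_j|)}>y_n:=\log n-C\sqrt{\log n}.
\end{equation}
For a periodic schedule of mesh $\Delta_n$, this forces $|J|>\Delta_ny_n/\log(1/p_{kk}(\Delta_n))$. Such intervals starting before $n\Delta_n$ have mass $n\varepsilon\log(1/p_{kk}(\Delta_n))/y_n$. Hence $I_n\le n\varepsilon H(\Delta_n)/y_n+o(1)$, and Lemma \ref{lr} gives (i).

For any fixed schedule, \eqref{thr} forces $m\log(1/\pi_k)>y_n$. By \eqref{const}, these states have $\pi$-mass at most $c_Fm/y_n$. In case (ii), the intervals of $\R$ longer than $\ell T/n$ have mass at most $n\varepsilon/\ell\to0$. By \eqref{cover},
\[
I_n\le\frac{c_F}{y_n}\int_{1\le|J|\le\ell T/n}m(J)\dd\nu+o(1)
\le\frac{c_Fn\varepsilon\log(\ell T/n)}{y_n}+o(1)\to hbc_F.\qedhere
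\]
\end{proof}

A sequential observer can leave as soon as the queue is seen to move. The next proof compares the chance of exposing an outage with the number of inspections spent on it when it is absent.

\begin{theorem}\label{tseq}
Let $\lambda<\mu$, $T=n^{1+b}$ and $n\varepsilon\log n\to h\in[0,\infty)$. Then \eqref{L} holds with $\kappa=hbc_S$ for every sequence of sequential schedules.
\end{theorem}

\begin{proof}
Take $\gamma=\log^{-1/2}n$, which satisfies \eqref{gamma}. Put $Q=\lceil n^{1/10}\rceil$ and work under $\Pp_1$. Call $J\in\R$ \emph{short} if $|J|<1$. Call it \emph{good} if
\[
1\le|J|\le T/n,\qquad t_a\in J,\qquad u\ge t_{a-1}+\ell,\qquad X_{a-1}\text{ is moderate},
\]
and \emph{bad} if it is neither short nor good. For each $J$, the event that $J\in\R$, $a(J)=j$ and $J$ has a given type belongs to $\F_{j-1}$.

With probability tending to one all readings are moderate. A bad interval is then too long, or contains no inspection, or contains $t_a$ and starts before $t_{a-1}+\ell$. Adding the three masses,
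\[
\nu(\text{bad})\le n\varepsilon+n\varepsilon/\gamma+n\varepsilon\int_1^\infty\min(x,\ell)x^{-2}\dd x\to0.
\]
On every path, \eqref{cover} gives
\begin{equation}\label{budget}
\nu(\text{good})\le\int_{\text{good}}m(J)\dd\nu\le n\varepsilon\log(T/n)\to hb.
\end{equation}

Let $J$ be good. Given $\F_{a-1}$, let $m_k\ge1$ be the number of inspections that the schedule would place in $J$ if they all showed $k$. Define
\[
D_J=\{k:\pi_k^{m_k+1}<1/Q\},\qquad\bar M_J=M_J1\{X_a\notin D_J\}.
\]
Set $\bar M_J=M_J$ for short intervals and $\bar M_J=0$ for bad ones. For good $J$, $M_J\ne0$ implies $m(J)=m_{X_a}$. So \eqref{Mbound} gives $\bar M_J\le Q$ in all cases, and $\sum w_j^2\le nQ^2w^2\to0$.

For good $J$, \eqref{mix} yields $\E_1[\bar M_J\mid\F_{a-1}]\ge1-\pi(D_J)-n^{-3}$. Suppose $X_a=k$ and $2\le r\le m_k$. The $r$th inspection in $J$ takes place if the preceding ones all show $k$, and by \eqref{rev} this has probability at least $\pi_k^{r-2}$. The conditional law of $X_a$ is within $n^{-3}$ of $\pi$. Hence
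\[
\E_1[\min(m(J),Q)\mid\F_{a-1}]\ge1+\sum_{k\in D_J}\frac{\pi_k-\pi_k^{\min(m_k,Q)}}{1-\pi_k}-Qn^{-3}
\ge1+\sum_{k\in D_J}\frac{\pi_k}{1-\pi_k}-o(1).
\]
The error is uniform, because $1-\pi_k\ge\rho$ and $\pi_k^{\min(m_k,Q)}\le\min(\pi_k,Q^{-1/2}+\pi_0^Q)$ on $D_J$.

Put $V_J=\bar M_J-1+c_S\min(m(J),Q)$ for good $J$, $V_J=M_J-1$ for short $J$, and $V_J=0$ for all other intervals. By \eqref{const}, $\E_1[V_J\mid\F_{a-1}]\ge-o(1)$ uniformly over good $J$. For short and bad $J$ this conditional mean is zero. Since $V_J$ is determined at the last index $j$ with $J\in\R_j$, telescoping gives
\[
\int_\R\big(V_J-\E_1[V_J\mid\F_{a-1}]\big)\dd\nu
=\sum_{j=1}^n\int_{\R_j}\big(\E_1[V_J\mid\F_j]-\E_1[V_J\mid\F_{j-1}]\big)\dd\nu.
\]
As $\R_j$ is predictable and $|V_J|\le2Q$, the terms on the right are martingale differences bounded by $4Qw$. Their sum has variance at most $16nQ^2w^2\to0$. By \eqref{budget}, it follows that $\int_\R V_J\dd\nu\ge-o_P(1)$, and then that
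\[
\int_\R(\bar M_J-1)\dd\nu\ge\int_\R V_J\dd\nu-c_S\int_{\text{good}}m(J)\dd\nu-\nu(\text{bad})\ge-hbc_S-o_P(1).
\]
Lemma \ref{lr} applies.
\end{proof}

\begin{remark}
The bounds hold along every sequence of schedules, so they are uniform over each class. Since \eqref{L} is linear, they extend to schedules drawn at random from the class, independently of the queue. They remain valid, a fortiori, when the rates are unknown.
\end{remark}

\section{Schedule generation and optimal tests for the fractional M/M/1 queue}\label{s5}

By Lemma \ref{clock} the queue is frozen during each outage. We first find the states in which it freezes.

\begin{lemma}\label{mark}
Let $T'\le T$ and $T'\to\infty$. Let $\mathcal S$ be a deterministic family of intervals starting in $[0,T']$, with $\nu(\mathcal S)=O(1)$. Suppose that those starting in any window of length $o(T')$ have mass $o(1)$. For deterministic sets of states $D_J$, the probability that some outage $J\in\mathcal S$ freezes the queue in $D_J$ is
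\[
1-\exp\Big(-\int_{\mathcal S}\pi(D_J)\dd\nu\Big)+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{cover}, \eqref{omega} and Markov's inequality, $\sup_{t\le T'}|E^\alpha(t)-t|\le n^{-1/2}T'$ with probability tending to one. The number of outages in $\mathcal S$ is tight. With probability tending to one, their starting points are at least $\sqrt{T'}+2n^{-1/2}T'$ away from each other and from $0$. The corresponding values of $E^\alpha$ are then $\sqrt{T'}$ apart. Given $\omega$, the frozen states are therefore within $o(1)$ in total variation of independent samples from $\pi$. Finally, $\E\prod_{J\in\omega\cap\mathcal S}(1-\pi(D_J))=\exp(-\int_{\mathcal S}\pi(D_J)\dd\nu)$.
\end{proof}

The optimal non-periodic schedules consist of short probes placed far apart.

\medskip
\noindent ALGORITHM:
\begin{enumerate}
\item[i)] Fix integers $K,r,q$. Put $d=\log^2n$ and $s_j=jT/(q+1)$ for $j=1,\dots,q$.
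\item[ii)] Begin the $j$th probe by inspecting at $s_j$. If the reading is less than $K$, go to the next probe.
\item[iii)] Otherwise inspect at $s_j+d,\dots,s_j+rd$, and go to the next probe as soon as the reading changes.
\item[iv)] Stop after $q$ probes or $n$ inspections. Reject $\alpha=1$ if some probe gave $r+1$ equal readings, of value at least $K$.
\end{enumerate}
The \emph{fixed version} makes all $q(r+1)$ inspections whatever the readings, and uses the same rejection rule.

\begin{theorem}\label{tup}
Under the assumptions of Theorems \ref{tfix} and \ref{tseq}, their bounds are attained as follows.
\begin{enumerate}
\item[(i)] For a periodic schedule of mesh $\Delta_n\to\Delta\in(0,\infty]$, reject if some state $k$ is read $r_k+1$ times in a row, where $r_k=\lceil\log(n\log n)/\log(1/p_{kk}(\Delta_n))\rceil$. This attains $\kappa=hH(\Delta)$.
\item[(ii)] The fixed version, with $K$ a maximizer in $c_F$, $r=\lceil\log n/\log(1/\pi_K)\rceil$ and $q=\lfloor n/(r+1)\rfloor$, attains $\kappa=hbc_F$.
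\item[(iii)] The algorithm with $K=0$, $r=\lceil\log^2n\rceil$ and $q=\lfloor c_S(n-n^{2/3})\rfloor$ attains $\kappa=hbc_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of \eqref{L}, it suffices to show that the size tends to zero and that the power is at least $1-e^{-\kappa}-o(1)$.

In (i), a union bound over the start of the run shows that the size is at most $1/\log n$. Fix $k_0$ and let $D_J=\{k\le k_0:|J|>(r_k+1)\Delta_n\}$. Let $\mathcal S$ consist of the intervals with $D_J\ne\emptyset$ starting before $(n-1-\max_{k\le k_0}r_k)\Delta_n$. An outage in $\mathcal S$ which freezes the queue in $D_J$ causes rejection, and
\[
\int_{\mathcal S}\pi(D_J)\dd\nu=(1+o(1))\sum_{k\le k_0}\frac{n\varepsilon\pi_k}{r_k+1}\to h\sum_{k\le k_0}\pi_k\log\frac1{p_{kk}(\Delta)}.
\]
Apply Lemma \ref{mark} with $T'=n\Delta_n$, and let $k_0\to\infty$.

In (ii) and (iii), consider the queue at all $q(r+1)$ potential inspection times. Under $\Pp_1$, by \eqref{mix}, these values are within $o(1)$ in total variation of independent samples from $\pi$. The size is thus at most $q\pi_K^r+o(1)\to0$. Let $\mathcal S$ consist of the intervals of length at most $T/(q+1)$ which contain some $[s_j,s_j+rd]$. Each contains only one of these, so
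\[
\nu(\mathcal S)=q\varepsilon\int_{rd}^{T/(q+1)}(x-rd)x^{-2}\dd x=(1+o(1))\,q\varepsilon b\log n.
\]
Apply Lemma \ref{mark} with $T'=T$ and $D_J=\{k\ge K\}$. If all probes are completed, the power is at least $1-\exp(-\rho^Kq\varepsilon b\log n)-o(1)$. This gives the stated values of $\kappa$, and proves (ii).

For (iii) we must check that, under $\Pp_\alpha$, completing all probes takes at most $n$ inspections with probability tending to one. Call a probe \emph{clean} if $|U_\delta\cap[t-d,t]|\ge d/2$ at each of its potential times $t$. By \eqref{cover}, the mean number of other probes is at most $Cq(r+1)\varepsilon\log n$. Their total cost therefore has mean at most $\log^Cn$.

On $\Omega_n$, we have $E^\alpha(t)-E^\alpha(t-d)\ge\ell$ at every potential time of a clean probe. By \eqref{mix}, given $\omega$, the values at these times are again within $o(1)$ of independent samples from $\pi$. For such samples the costs of the probes are independent, bounded by $r+1$, and of mean at most $1+\sum_k\pi_k/(1-\pi_k)=1/c_S$. Since $q/c_S\le n-n^{2/3}$, Chebyshev's inequality finishes the proof.
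\end{proof}

\begin{remark}
The three orders do not require knowledge of $\lambda<\mu$, because $\pi_k\le1/4$ for all $k\ge1$ and all $\rho$. In (i), use the mesh $T/n$, only the states $k\ge1$, and $r_k=\lceil\log_4(n\log n)\rceil$. In (ii), use $K=1$ and $r=\lceil\log_4n\rceil$. In (iii), use $K=1$ and $q=\lfloor n/3\rfloor$, a probe now having mean cost at most $7/3$. For each fixed pair $\lambda<\mu$, the same proof and \eqref{mix} give vanishing size and asymptotic power at least $1-e^{-\kappa'}$. Here $\kappa'$ equals $h\rho\log4$, $hb\rho\log4$ and $hb\rho/3$, respectively.
\end{remark}

\section{Application}

The following table gives the constants for three traffic intensities.
\begin{center}
\begin{tabular}{c||c|c|c}
$\rho$ & $H(\infty)$ & $c_F$ & $c_S$\\ \hline\hline
0.2 & 0.63 & 0.37 & 0.19\\
0.5 & 1.39 & 0.69 & 0.38\\
0.8 & 2.50 & 1.61 & 0.47
\end{tabular}
\end{center}
Suppose that a departure $\varepsilon=1-\alpha$ is to be detected with vanishing size and power $1-e^{-\kappa}$, with known rates and horizon $n^{1+b}$. As $\varepsilon\to0$, the numbers of periodic, fixed and sequential inspections at which the optimal power reaches this value are asymptotic to
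\[
\frac{\kappa}{H(\infty)}\,\frac{\log(1/\varepsilon)}{\varepsilon},\qquad
\frac{\kappa}{bc_F}\,\frac1\varepsilon,\qquad
\frac{\kappa}{bc_S}\,\frac1{\varepsilon\log(1/\varepsilon)}.
\]
By comparison, the interval of \cite{cpp} needs order $\varepsilon^{-2}$ sojourn times to reach length $\varepsilon$. Several of our error terms decay only logarithmically, so these formulas are not finite-sample guarantees.

The same bounds limit point estimation near $\alpha=1$. For any estimator $\widehat\alpha$, apply \eqref{L} to the test which rejects when $\widehat\alpha\le1-\varepsilon/2$. In each of the four settings this gives
\[
\liminf_{n\to\infty}\ \max_{\alpha'\in\{1,\,1-\varepsilon\}}\Pp_{\alpha'}\{|\widehat\alpha-\alpha'|\ge\varepsilon/2\}\ge\frac1{1+e^{\kappa}}.
\]
Hence no estimator has error of smaller order than $r_n$ uniformly in a neighborhood of the classical queue.

\end{document}
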